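# The Projection Step of the Hybrid Halpern Type Proximal Point Algorithm for Accretive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hybrid Halpern type proximal point algorithm corrects each inexact resolvent by projecting onto a half-space that contains the zeros of a monotone operator. For an accretive operator in a Banach space, the corresponding set need not be convex. We ask when it still yields a Fejér step, that is, a move that increases the distance to no point of this set. In a smooth, strictly convex space $E$, such a move always exists for relative errors below a constant $\sigma(E)$, and relative errors above this constant can block it. We prove that $\sigma(E)>0$ forces $E$ to be isomorphic to a Hilbert space. In infinite dimension, $\sigma(E)\le 2/D(E)$, where $D(E)$ is the Banach–Mazur distance to Hilbert space, and this bound is sharp up to an absolute factor. If the Fejér property is required only on bounded sets, a step survives in every uniformly convex space. When the norm is also uniformly Gâteaux differentiable, the fully corrected algorithm with standard parameters converges strongly for errors that tend to zero at any speed. In $L^p$ spaces of dimension at least three, $1<p<\infty$, $p\ne2$, the sharp error exponent for this local step is $\max\{p/2,2/p\}$.

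**Keywords:** Hybrid Proximal Point Algorithm, Halpern Iteration, Accretive Operator, Relative Error, Metric Projection, Characterization of Hilbert Space

## 1. Introduction

Throughout, $E$ is a smooth and strictly convex real Banach space with normalized duality mapping $j$. Let $M:E\to2^E$ be $m$-accretive with $S=M^{-1}(0)\neq\emptyset$, and put $J_k=(I+\lambda_kM)^{-1}$, where $\lambda_k>0$. The problem is to find $x\in E$ with

$$0\in M(x).\tag{1}$$

In a Hilbert space, $m$-accretive means maximal monotone. There the proximal point algorithm of Rockafellar [1] converges weakly under summable errors, and Güler [2] showed that it need not converge in norm. An anchor $u$ restores norm convergence. Yao and Noor [3] studied the iteration

$$x^{k+1}=\alpha_ku+\gamma_kx^k+\beta_kJ_k(x^k)+e^k.\tag{2}$$

Zhang and Song [4] carried it over to uniformly convex spaces with a uniformly Gâteaux differentiable norm; see also Aoyama and Toyoda [5]. For prescribed $\alpha_k$, the usual hypothesis is that $\|e^k\|$ is summable or $o(\alpha_k)$ [6]. In Hilbert space, larger errors have been handled by adapting the regularization parameters [7] or by accepting approximate solutions [8].

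A different protection against errors is due to Solodov and Svaiter [9]. An inexact resolvent determines a half-space containing $S$, and projecting onto it gives convergence under any fixed relative error less than one. Liu and Zhang [10], following [11], combined such a projection with (2) in Hilbert space:

$$\begin{cases}y^k=J_k(x^k+e^k),\quad v^k=x^k+e^k-y^k,\\ C_k=\{z:\langle v^k,y^k-z\rangle\ge0\},\\ t^k=P_{C_k}(x^k-\rho_k(x^k-y^k)),\\ x^{k+1}=\alpha_ku+\gamma_kx^k+\beta_kt^k.\end{cases}\tag{3}$$

Their convergence theorem assumes $\rho_k\in[0,1]$ and summable errors. They proposed extending it to $m$-accretive operators in the spaces of [4].

Hybrid steps in Banach spaces are known for monotone operators from $E$ to $E^*$ [12, 13], where $C_k$ remains a half-space. For an accretive operator, what one knows about $S$ is instead

$$S\subset C_k=\{z\in E:\langle v^k,j(y^k-z)\rangle\ge0\},\tag{4}$$

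and this set need not be convex. So we ask: *in which spaces, and for which errors, can one still move from $x^k$ without moving away from any point of $C_k$?* We call such a move *safe* and obtain the following answers.

* The threshold for the relative error $\|e^k\|/\|v^k\|$ is $\sigma(E)=1/L(E)$, where $L(E)$ is the supremum of the Lipschitz constants of the metric projections onto lines (Theorem 3.3).
* If $\sigma(E)>0$, then $E$ is isomorphic to a Hilbert space. In infinite dimension $\sigma(E)\le2/D(E)$, which is sharp up to an absolute factor (Theorem 3.4 and Example 4.2).
* A localized step extends (3), with $\rho_k\in[0,1]$, to the spaces of [4]. For $\rho_k=0$ and standard parameters, the only condition on the errors is $e^k\to0$ (Theorem 3.2).
* In nonatomic $L^p$, $p\neq2$, the step length is given by a pointwise minimum ratio. We also find the sharp error exponent for the localized step in $L^p$ (Theorems 4.1 and 4.2).

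The second statement is the main result. It is classical that uniformly Lipschitz metric projections onto *all closed subspaces* force a reflexive space to be isomorphic to a Hilbert space; see [14] for this property. The argument goes through the complementation of subspaces. It gives nothing for lines, which are always complemented, and we have not found the result for lines in the literature. The failure of Lipschitz bounds in $L^p$ is known [14, 15]. Our local estimates adapt the idea of Björnestål's Hölder bound for metric projections [16].

## 2. Preliminaries

An operator $M$ is accretive if $\langle a-b,j(x-y)\rangle\ge0$ for all $a\in M(x)$ and $b\in M(y)$. It is $m$-accretive if, in addition, $I+\lambda M$ is onto for every $\lambda>0$. Its resolvents are then nonexpansive and fix $S$.

We write $\delta$ for the modulus of convexity of $E$, with $\delta(\varepsilon)=1$ for $\varepsilon>2$. We write $D(E)\in[1,\infty]$ for the Banach–Mazur distance from $E$ to a Hilbert space.

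For $v\ne0$, let $h_v(w)$ be the unique minimizer of $s\mapsto\|w-sv\|$. Thus $h_v(w)v$ is the metric projection of $w$ onto $\mathbb Rv$. Put

$$L(E)=\sup_{v\neq0}\|v\|\operatorname{Lip}(h_v)\in[1,\infty],\qquad\sigma(E)=1/L(E).$$

We use the following properties.

**(P1)** For real $s$, $h_v(w+sv)=h_v(w)+s$ and $h_v(sw)=sh_v(w)$. Also $|h_v(w)|\,\|v\|\le2\|w\|$.

**(P2)** The function $s\mapsto\|w-sv\|$ decreases on $(-\infty,h_v(w)]$. The numbers $h_v(w)$ and $\langle v,jw\rangle$ have the same sign, and vanish together.

**(P3)** If $0<\mu\le h_v(w)$ and $\|w\|\le K$, then

$$\|w\|-\|w-\mu v\|\ge\|w\|\,\delta\Big(\frac{\mu\|v\|}{\|w\|}\Big)\ge\frac{\mu\|v\|}2\,\delta\Big(\frac{\mu\|v\|}K\Big).$$

Property (P1) is immediate. For (P2), note that $\frac12\|w-sv\|^2$ is strictly convex in $s$, with derivative $-\langle v,jw\rangle$ at $0$. For (P3), use $\|w-\mu v\|\le\|w-\mu v/2\|\le\|w\|$, the definition of $\delta$, and (P1).

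A *datum* is a triple $(x,y,v)$ with $v\ne0$. Its *error* is $e=y+v-x$, and we write $d=x-y=v-e$. For $R\in(0,\infty]$, put

$$C^R=\{z:\langle v,j(y-z)\rangle\ge0,\ \|y-z\|\le R\}.$$

A point $t$ is *$R$-safe* if $\|t-z\|\le\|x-z\|$ for all $z\in C^R$. It is *safe* if this holds for $R=\infty$. Define

$$m^R=\inf_{z\in C^R}h_v(x-z)=1+\inf\{h_v(w-e):h_v(w)=0,\ \|w\|\le R\}.\tag{5}$$

For the second equality, put $w=y-z$ and replace $w$ by $w-h_v(w)v$. This increases neither $\|w\|$ nor $h_v(w+d)$.

**Lemma 2.1.** ([17, 18]) *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm. Then $j$ is norm-to-weak\* uniformly continuous on bounded sets. As $\lambda\to\infty$, the points $(I+\lambda M)^{-1}u$ converge strongly to $Qu$, where $Q$ is the sunny nonexpansive retraction onto $S$.*

By nonexpansiveness of the resolvents, $\|u-Qu\|\le2\operatorname{dist}(u,S)$.

**Lemma 2.2.** ([19]) *Let $s_k\ge0$, $\alpha_k\in(0,1)$, $\sum\alpha_k=\infty$, and $s_{k+1}\le(1-\alpha_k)s_k+\alpha_k\tau_k$. Suppose that $\limsup_{k\in N}\tau_k\le0$ for every infinite set $N$ of indices with $\liminf_{k\in N}(s_{k+1}-s_k)\ge0$. Then $s_k\to0$.*

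**Lemma 2.3.** ([20]) *Let $\dim E\ge3$. If $h_v(w)=0$ implies $h_w(v)=0$ for all nonzero $v,w$, that is, if Birkhoff orthogonality is symmetric, then $E$ is a Hilbert space.*

## 3. Algorithm and Convergence

We first state the algorithm and prove its convergence. We then determine the relative errors under which safe steps exist.

**Algorithm 3.1.** Fix $u\in E$.

*Step 1.* Choose $x^0\in E$ and set $k=0$.

*Step 2.* Compute $y^k=J_k(x^k+e^k)$ and $v^k=x^k+e^k-y^k$.

*Step 3.* Choose $R_k\in(0,\infty]$ and $\rho_k\in[0,1]$. Let $m_k$ be the number (5) for the datum $(x^k,y^k,v^k)$ and the radius $R_k$. Choose $0\le\mu_k\le\max\{m_k,0\}$; any $\mu_k\geq0$ is allowed if $v^k=0$. Put

$$q^k=x^k-\mu_kv^k,\qquad t^k=(1-\rho_k)q^k+\rho_ky^k.$$

*Step 4.* Choose $\alpha_k\in(0,1)$ and $\beta_k,\gamma_k\ge0$ with $\alpha_k+\beta_k+\gamma_k=1$. Put

$$x^{k+1}=\alpha_ku+\gamma_kx^k+\beta_kt^k,$$

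increase $k$ by one, and return to Step 2.

**Remark 3.1.**

(1) In a Hilbert space, $m^R=\langle x-y,v\rangle/\|v\|^2$ for every $R$. The largest admissible $\mu_k$ gives $q^k=P_{C_k}x^k$. Since $y^k$ lies on the boundary of $C_k$, the projection is affine on the segment $[x^k,y^k]$. With this choice, Algorithm 3.1 is therefore exactly (3).

(2) If $e^k=0$, then $m_k=1$, and the largest admissible $\mu_k$ gives $t^k=y^k$ for every $\rho_k\in[0,1]$. So the projection matters only when there are errors. In particular, it cannot account for the speed-up in [10, Table 1], where $e^k=0$.

(3) The convergence results below give explicit step lengths, so $m_k$ need not be computed.

**Theorem 3.1.** *Let $(x,y,v)$ be a datum, $\lambda>0$ and $R\in(0,\infty]$.*

*(1) The zeros of all $m$-accretive operators $M$ with $v\in\lambda M(y)$ form a dense subset of $C^\infty$.*

*(2) If $0\le\mu\le m^R$, then $x-\mu v$ is $R$-safe.*

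*(3) If $m^R<0$ and $R'=2R+2\|d\|$, then $x$ is the midpoint of two points of $C^{R'}$, and $x$ is the only $R'$-safe point.*

*(4) If $R<\infty$, then $m^R\ge1/2$ whenever*

$$8\|e\|<\|v\|\,\delta\Big(\frac{\|v\|}{2R+2\|e\|}\Big).\tag{6}$$

*Proof.* (1) Such zeros lie in $C^\infty$ by accretivity. Conversely, suppose that $w=y-z$ satisfies $s=h_v(w)>0$. The linear map

$$Ta=\|w\|^{-2}\langle a,jw\rangle(w-sv)$$

has norm at most one. Hence $M(a)=(\lambda s)^{-1}(I-T)(a-z)$ is $m$-accretive, with $M(z)=0$ and $\lambda M(y)=v$. Every $z\in C^\infty$ is the limit, as $\varepsilon\downarrow0$, of the points $z-\varepsilon v$, which are of this kind.

(2) This follows from (P2), since $\mu\le h_v(x-z)$ for all $z\in C^R$.

(3) Choose $w$ with $\|w\|\le R$, $h_v(w)=0$ and $h_v(w+d)<0$. The points

$$z_1=y-2w,\qquad z_2=y+2(w+d)$$

belong to $C^{R'}$ and have midpoint $x$. An $R'$-safe point lies within $\frac12\|z_1-z_2\|$ of both. By strict convexity, it equals $x$.

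(4) Suppose that $m^R<1/2$. Choose $w$ with $\|w\|\le R$, $h_v(w)=0$ and $s=h_v(w-e)<-1/2$. Put $a=w-e$ and $b=a-sv$. By (P1), $\|a\|\ge\|v\|/4$. Since $h_v(w)=0$,

$$2\|w\|\le2\|w-sv/2\|\le\|b\|+\|w+e\|.\tag{7}$$

Apply (P3) to $a$, with direction $-v$ and $\mu=1/2$. Since $\|b\|\le\|a+v/2\|$, we obtain

$$\|a\|\,\delta\Big(\frac{\|v\|}{2\|a\|}\Big)\le\|a\|-\|b\|\le\|w-e\|+\|w+e\|-2\|w\|.\tag{8}$$

The right side is at most $2\|e\|$, and $\|v\|/4\le\|a\|\le R+\|e\|$. This contradicts (6). ◇

By part (1), safety is exactly the Fejér property for every operator consistent with the datum. By part (3), if $m^\infty<0$, no other direction or rule can give a safe move.

We use two conditions on the parameters:

**(C1)** $\alpha_k\to0$, $\sum\alpha_k=\infty$, $\liminf\beta_k>0$ and $\liminf\lambda_k>0$.

**(C2)** Either $\sum\rho_k\|e^k\|<\infty$ or $\rho_k\|e^k\|/\alpha_k\to0$.

**Lemma 3.1.** *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm. In Algorithm 3.1, assume (C1), (C2) and the following:*

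*(a) $\|y^k-Qu\|\le R_k$ for all large $k$;*

*(b) along every subsequence on which $x^k$ is bounded and $\mu_kv^k\to0$, both $v^k\to0$ and $e^k\to0$.*

*Then $x^k\to Qu$ strongly.*

*Proof.* We may assume that (a) holds for all $k$. Put $z=Qu$, $a_k=\|x^k-z\|$ and $\eta_k=\rho_k\|e^k\|$. Write $\eta_k=c_k+\alpha_kb_k$, where $b_k,c_k\ge0$, $\sum c_k<\infty$ and $b_k\to0$. The numbers

$$g_k'=a_k-\|q^k-z\|,\qquad g_k''=\|x^k+e^k-z\|-\|y^k-z\|$$

are nonnegative, by Theorem 3.1(2) and nonexpansiveness. With $g_k=(1-\rho_k)g'_k+\rho_kg''_k$, we have $\|t^k-z\|\le a_k+\eta_k-g_k$. Hence

$$a_{k+1}\le\alpha_k\|u-z\|+(1-\alpha_k)a_k+\eta_k-\beta_kg_k.\tag{9}$$

Induction gives $a_k\le\max\{a_0,\|u-z\|+\sup b_i\}+\sum c_i$.

The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,j(a+b)\rangle$ now yields, for some constant $K$,

$$a_{k+1}^2\le(1-\alpha_k)a_k^2+K\eta_k+2\alpha_k\langle u-z,j(x^{k+1}-z)\rangle.$$

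Thus $s_k=a_k^2+K\sum_{i\ge k}c_i$ satisfies the recursion of Lemma 2.2 with

$$\tau_k=2\langle u-z,j(x^{k+1}-z)\rangle+Kb_k+K\sum_{i\ge k}c_i.$$

Let $N$ be an infinite set with $\liminf_{k\in N}(s_{k+1}-s_k)\ge0$. Limits in $k$ are now taken along $N$. We have $\liminf(a_{k+1}-a_k)\ge0$, so $g_k\to0$ by (9). Split $N$ into two parts.

*Case 1: $\rho_k\le1/2$.* Here $g_k'\to0$. Property (P3), applied to $x^k-z$, gives $\mu_kv^k\to0$. By (b), $v^k\to0$ and $e^k\to0$.

*Case 2: $\rho_k>1/2$.* Here $e^k\to0$ and $g_k''\to0$. If $v^k\neq0$, then $h_{v^k}(x^k+e^k-z)=h_{v^k}(y^k-z)+1\ge1$. So (P3) with $\mu=1$ gives $v^k\to0$.

In both cases $x^k-y^k\to0$. Since $m_k\le h_{v^k}(x^k-y^k)$ when $v^k\ne0$, (P1) gives $\mu_k\|v^k\|\le2\|x^k-y^k\|$. Therefore $x^{k+1}-y^k\to0$.

Put $z_\lambda=(I+\lambda M)^{-1}u$. By accretivity,

$$\Big\langle\frac{u-z_\lambda}\lambda-\frac{v^k}{\lambda_k},\,j(z_\lambda-y^k)\Big\rangle\ge0.$$

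Hence $\limsup\langle u-z_\lambda,j(y^k-z_\lambda)\rangle\le0$ for each $\lambda>0$. Letting $\lambda\to\infty$ and using both parts of Lemma 2.1, we get $\limsup\tau_k\le0$. Lemma 2.2 completes the proof. ◇

**Theorem 3.2.** *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm. Assume (C1), (C2) and $e^k\to0$. Let $r_k$ be the largest integer $r\in[1,k+1]$ with $\|e^k\|\le\delta(r^{-2})/r$, or $r_k=1$ if there is none. In Algorithm 3.1, take $R_k=\|y^k-u\|+r_k$, and take $\mu_k\ge1/2$ whenever (6) holds. Then $x^k\to Qu$ strongly.*

*In particular, one may take $\rho_k=0$, with $\mu_k=1/2$ when (6) holds and $\mu_k=0$ otherwise. Convergence then holds under (C1) for every error sequence tending to zero.*

*Proof.* The choice of $\mu_k$ is admissible by Theorem 3.1(4). Since $e^k\to0$, we have $r_k\to\infty$. This gives condition (a) of Lemma 3.1.

Suppose that $x^k$ is bounded and $\|v^k\|\ge\varepsilon>0$ along a subsequence. Then $y^k$ is bounded along it. For its large indices, $2R_k+2\|e^k\|\le3r_k$ and

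$$8\|e^k\|\le\frac8{r_k}\delta(r_k^{-2})<\varepsilon\,\delta\Big(\frac\varepsilon{3r_k}\Big).$$

Thus (6) holds, and $\mu_k\|v^k\|\ge\varepsilon/2$. This proves (b). ◇

The correction is needed here. If $M=0$, $\rho_k=1$ and $e^k=\sqrt{\alpha_k}\,e$ with $e\ne0$, then $\|x^k\|\to\infty$ under (C1).

In Hilbert space, the projection needs no radius and tolerates a fixed relative error. The next two theorems describe where this remains possible.

**Theorem 3.3.** *(1) Let $0\le\sigma<\sigma(E)$ and $\mu=1-\sigma/\sigma(E)$. Every datum with $\|e\|\le\sigma\|v\|$ has the safe point $x-\mu v\neq x$.*

*Suppose also that $E$ is uniformly convex with a uniformly Gâteaux differentiable norm, that (C1) holds, and that $\|e^k\|\le\sigma\|v^k\|$ for all $k$. Then Algorithm 3.1 with $R_k=\infty$, $\rho_k=0$ and $\mu_k=\mu$ converges strongly to $Qu$.*

*(2) Let $\sigma>\sigma(E)$ and $\lambda_k=1$. There exist a translate $M$ of the identity, a point $u\notin S$, and errors with $\|e^k\|\le\sigma\|v^k\|$ that have the following property. Every iteration*

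$$x^0=u,\qquad x^{k+1}=\alpha_ku+\gamma_kx^k+\beta_kt^k,$$

*with $\alpha_k+\beta_k+\gamma_k=1$ and $t^k$ safe for $(x^k,y^k,v^k)$, stays at $u$.*

*Proof.* (1) By (5), $m^\infty\ge1-L(E)\|e\|/\|v\|\ge\mu$. Apply Theorem 3.1(2) and Lemma 3.1.

(2) We may assume $\sigma<2$. Since $L(E)>1/\sigma$, there are $v,w,e$ with

$$\|v\|\big(h_v(w)-h_v(w-e)\big)>\|e\|/\sigma.$$

Scale $w$ and $e$ together so that $\|e\|=\sigma\|v\|$. Then shift $w$ along $v$ so that $h_v(w)=0$. We obtain $h_v(w-e)<-1$, so $m^\infty<0$ for the datum $(v-e,0,v)$.

Take $M(a)=a+v$, $u=v-e$ and $e^k=e$. Then $S=\{-v\}$, and $u\notin S$ because $e\neq2v$. If $x^k=u$, then $y^k=0$ and $v^k=v$. Theorem 3.1(3) forces $t^k=u$, and so $x^{k+1}=u$. ◇

**Theorem 3.4.** *Let $E$ be a smooth, strictly convex Banach space.*

*(1) Every finite-dimensional subspace $F$ with $\{0\}\ne F\ne E$ satisfies $D(F)\le2L(E)$.*

*(2) If $E$ is infinite-dimensional, then $\sigma(E)\le2/D(E)$. In particular, $\sigma(E)=0$ unless $E$ is isomorphic to a Hilbert space.*

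*(3) If $\dim E\ge3$, then $\sigma(E)=1$ if and only if $E$ is a Hilbert space.*

*Proof.* (1) Assume $L=L(E)<\infty$, and fix $0<\sigma<1/L$. We write the unit sphere locally as a graph over $F$. The Lipschitz bound becomes a family of linear inequalities for the graph function, and these survive averaging.

*Step 1: the graph.* Subtract from a point outside $F$ its nearest point in $F$, and normalize. This gives a unit vector $w_0$ such that $jw_0$ vanishes on $F$.

On the finite-dimensional space $F\oplus\mathbb Rw_0$, the norm is $C^1$ away from zero. The implicit function theorem gives an open ball $U\subset F$ about $0$ and a $C^1$ function $f$ on $U$ such that $f(0)=0$, $f'(0)=0$ and

$$\pi(a)=a+(1-f(a))w_0$$

has norm one for $a\in U$. Choose $\eta>0$ with $\sigma+3\eta\le(1-\eta)/L$. Shrink $U$ so that $\|f'\|\le\eta$ and $\kappa(a):=\langle w_0,j\pi(a)\rangle>0$ on $U$. Differentiating $\|\pi(a)\|=1$ gives

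$$\langle v,j\pi(a)\rangle=\kappa(a)f'(a)v\qquad(v\in F).\tag{10}$$

For $a'\neq a$, strict convexity of $E$ gives $\langle\pi(a')-\pi(a),j\pi(a)\rangle<0$. By (10), this says that $f(a')>f(a)+f'(a)(a'-a)$. Thus $f$ is strictly convex.

*Step 2: linear inequalities for $f$.* We claim that, for $a,a'\in U$ and $0\ne v\in F$,

$$\|a'-a-v\|\le\sigma\|v\|\quad\Longrightarrow\quad\big(f'(a')-f'(a)\big)v\ge0.\tag{11}$$

This is a form of the $\delta$-monotonicity studied in Hilbert space by Kovalev [21].

Put $\hat v=v-(f'(a)v)w_0$. Then $\|\hat v\|\ge(1-\eta)\|v\|$, and $h_{\hat v}(\pi(a))=0$ by (10) and (P2). The vector

$$e=\pi(a)+\hat v-\pi(a')=v-(a'-a)+\big(f(a')-f(a)-f'(a)v\big)w_0$$

satisfies $\|e\|\le(\sigma+3\eta)\|v\|\le\|\hat v\|/L$, because $\|a'-a\|\le2\|v\|$. Therefore

$$h_{\hat v}(\pi(a'))=1+h_{\hat v}(\pi(a)-e)\ge0.$$

By (P2) and (10),

$$0\le\langle\hat v,j\pi(a')\rangle=\kappa(a')\big(f'(a')-f'(a)\big)v.$$

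This proves (11).

*Step 3: averaging.* Take a smooth function $\psi\ge0$, not identically zero, with compact support in $U$. Using a Lebesgue measure on $F$, define

$$B(v,b)=\int f\,\partial_v\partial_b\psi\,da=-\int\partial_vf\,\partial_b\psi\,da\qquad(v,b\in F).$$

This is a symmetric bilinear form. It is also positive definite. Indeed, on each line parallel to $v\neq0$, the integral $-\int\partial_vf\,\partial_v\psi$ is the Stieltjes integral of $\psi$ against the strictly increasing function $\partial_vf$.

A change of variables gives

$$B(v,b)=\lim_{s\downarrow0}\frac1s\int\big(f'(a+sb)-f'(a)\big)v\;\psi(a)\,da.$$

Let $e\in F$ with $\|e\|\le\sigma\|v\|$. Apply (11) with $a'=a+s(v-e)$ and with $sv$ in place of $v$. We obtain $B(v,v-e)\ge0$. Equivalently,

$$\sigma\|v\|\,|B(v,b)|\le B(v,v)\,\|b\|\qquad(v,b\in F).\tag{12}$$

*Step 4: comparison of the norms.* On the ellipsoid $\{v\in F:B(v,v)=1\}$, let the norm attain its maximum at $a$ and its minimum at $b$. Replacing $b$ by $-b$ if necessary, assume $c=B(a,b)\ge0$. The Lagrange condition at $a$ is

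$$\langle v,ja\rangle=\|a\|^2B(v,a)\qquad(v\in F).$$

For $v=a+b$, it gives $\|v\|\ge(1+c)\|a\|$. Also $B(v,b)=1+c$ and $B(v,v)=2(1+c)$. Hence (12) yields

$$\sigma(1+c)^2\|a\|\le2(1+c)\|b\|.$$

Thus $D(F)\le\|a\|/\|b\|\le2/\sigma$. Let $\sigma\uparrow1/L$.

(2) Assume $L=L(E)<\infty$. By (1), each finite-dimensional subspace $F$ carries a Euclidean norm with $|a|_F\le\|a\|\le2L|a|_F$. Take the pointwise limit along an ultrafilter refining the order filter on these subspaces. The limit is a norm on $E$ that satisfies the parallelogram law and the same two bounds. Hence $D(E)\le2L$.

(3) In a Hilbert space, $L(E)=1$. Conversely, suppose $L(E)=1$ and $h_v(w)=0$, with $v,w\ne0$. Then $h_v(v+sw)=1$ for all $s$. Since the metric projection is nonexpansive and fixes $0$, we get $\|v\|\le\|v+sw\|$. Thus $h_w(v)=0$, and Lemma 2.3 applies. ◇

## 4. Examples

We now examine the step in the real spaces $L^p(\Omega,\nu)$, $1<p<\infty$, and test the bound of Theorem 3.4. These spaces are uniformly convex and uniformly smooth. With $\phi(s)=|s|^{p-2}s$, the number $h_v(w)$ has the sign of $\int v\,\phi(w)\,d\nu$.

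**Theorem 4.1.** *For every datum in $L^p(\Omega,\nu)$,*

$$m^\infty\ge\operatorname*{ess\,inf}_{\{v\ne0\}}\frac{x-y}{v}.\tag{13}$$

*Equality holds if $p\ne2$ and $\nu$ is nonatomic.*

*In every $L^p$, $1<p<\infty$, assume (C1) and $|e^k|\le\sigma|v^k|$ almost everywhere, with a fixed $\sigma\in[0,1)$. Then Algorithm 3.1 with $R_k=\infty$, $\rho_k=0$ and $\mu_k=1-\sigma$ converges strongly to $Qu$.*

*Proof.* On $\Omega'=\{v\ne0\}$, put $\xi=d/v$ and $d\bar\nu=|v|^pd\nu$. This measure is finite. If $w=\zeta v$ on $\Omega'$, then $h_v(w)$ has the sign of $\int\phi(\zeta)\,d\bar\nu$. Likewise, $h_v(w+d)-s$ has the sign of

$$\Phi=\int_{\Omega'}\phi(\zeta+\xi-s)\,d\bar\nu.$$

If $h_v(w)=0$ and $\xi\ge s$ almost everywhere, then $\Phi\ge0$. This proves (13). The convergence statement then follows from Lemma 3.1.

Now let $\nu$ be nonatomic and $s>\operatorname{ess\,inf}\xi$. Choose $\varepsilon>0$ so that $A=\{\xi\le s-\varepsilon\}$ has positive measure. It suffices to find a bounded $\zeta$ with $\int\phi(\zeta)\,d\bar\nu=0$ and $\Phi<0$.

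For $p>2$, split $A$ into two sets of equal $\bar\nu$-measure. Put $\zeta=\tau$ on one, $\zeta=-\tau$ on the other, and $\zeta=0$ elsewhere. As $\tau\to\infty$,

$$\Phi\le\int_{\Omega'\setminus A}\phi(\xi-s)\,d\bar\nu+\frac{\bar\nu(A)}2\big(\phi(\tau-\varepsilon)-\phi(\tau+\varepsilon)\big)\to-\infty.$$

For $p<2$, split $\Omega'\setminus A$ in the same way, and put $\zeta=0$ on $A$. The difference $\phi(a+b)-\phi(a)$ is bounded in absolute value by $2|b|^{p-1}$, and tends to zero as $|a|\to\infty$. By dominated convergence,

$$\Phi\to\int_A\phi(\xi-s)\,d\bar\nu<0.\qquad\text{◇}$$

**Example 4.1.** In $L^p[0,1]$, $p\ne2$, take $M=I$, $\lambda_k=1$, $u=x^0=\mathbf 1$ and $e^k=2\cdot\mathbf 1_{[0,2^{-k}]}$. These errors are summable. If $x^k=\mathbf 1$, then $(x^k-y^k)/v^k=-1/3$ on $[0,2^{-k}]$. By Theorems 4.1 and 3.1(3), the only safe point is $x^k$.

An anchored method that uses only safe points therefore never leaves $\mathbf 1$, while the algorithm of Theorem 3.2 converges to $0$. So the finite radii in that theorem cannot be removed.

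**Theorem 4.2.** *Let $E=L^p(\Omega,\nu)$, $1<p<\infty$, and $\theta=\max\{p/2,2/p\}$.*

*(1) There is $c_p>0$ such that $m^R\ge1/2$ whenever $\|v\|\le R<\infty$ and*

$$\|e\|\le c_pR\,(\|v\|/R)^\theta.\tag{14}$$

*Consequently, assume (C1), fix $r>2\operatorname{dist}(u,S)$, and take $R_k=\|y^k-u\|+\|v^k\|+r$, $\rho_k=0$ and $\mu_k=1/2$. If (14) holds at every step, then Algorithm 3.1 converges strongly to $Qu$.*

*(2) Let $p\ne2$ and $\dim E\ge3$. There is a constant $C_p$ with the following property. For every finite $R$ and every sufficiently small value of $\|v\|/R$, some datum satisfies $\|e\|\le C_pR(\|v\|/R)^\theta$ and has no $R$-safe point other than $x$. In particular, $\theta$ cannot be lowered in (14), and $\sigma(E)=0$.*

*Proof.* (1) Put $p_+=\max\{p,2\}$ and $p_-=\min\{p,2\}$, so that $\theta=p_+/p_-$. By [22, Section 1.e], there are $c,K>0$ such that $\delta(\varepsilon)\ge c\varepsilon^{p_+}$ on $(0,2]$ and

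$$\|w+e\|+\|w-e\|-2\|w\|\le2K\|e\|^{p_-}\|w\|^{1-p_-}\qquad(w\ne0).$$

Suppose that $m^R<1/2$ and $\|e\|\le\|v\|/8$. Take $w$ and $a$ as in (8). Then $\|w\|\ge\|a\|-\|e\|\ge\|v\|/8\ge\|e\|$, so $\|a\|\le2\|w\|$. Now (8) gives

$$\|v\|^{p_+}\le\frac{4^{p_+}K}c\,\|e\|^{p_-}R^{\,p_+-p_-}.$$

This contradicts (14) if $c_p\le1/8$ is small enough. Convergence follows from Lemma 3.1, since $\|y^k-Qu\|\le R_k$ and $\|e^k\|\le c_p\|v^k\|$.

(2) The space $E$ contains $\ell^p_3$ isometrically, so we work there. Let $w=(0,1,1)$, and let $\tau>0$ be small.

For $p>2$, put $\varepsilon=\tau^{p/2}$, $v=(\tau,\varepsilon,-\varepsilon)$ and $d=(\tau,-\varepsilon,\varepsilon)$. Then

$$\sum_iv_i\phi(w_i+d_i)=\tau^p-\varepsilon\big((1+\varepsilon)^{p-1}-(1-\varepsilon)^{p-1}\big)\le\tau^p-2\varepsilon^2<0.$$

For $p<2$, put $\varepsilon=(2\tau^2)^{1/p}$, $v=(\varepsilon,\tau,-\tau)$ and $d=(-\varepsilon,\tau,-\tau)$. Then

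$$\sum_iv_i\phi(w_i+d_i)=-\varepsilon^p+\tau\big((1+\tau)^{p-1}-(1-\tau)^{p-1}\big)<0.$$

In both cases $h_v(w)=0>h_v(w+d)$ and $\|e\|=\|v-d\|\le4\|v\|^\theta$. Also $\|w\|\le2$ and $\|d\|=\|v\|\le1$. By Theorem 3.1(3), the only $6$-safe point is $x$.

As $\tau$ varies, $\|v\|$ takes all small positive values. Scaling gives the assertion for every $R$. Finally, $\theta>1$, so $\|e\|/\|v\|\to0$ as $\tau\to0$. Theorem 3.3(1) then gives $\sigma(E)=0$. ◇

**Example 4.2.** For an integer $n\ge1$, let $E_n$ be $\ell^2$ with the norm

$$\|a\|^2=\|a\|_4^2+n^{-2}\|a\|_2^2.$$

This space is uniformly convex and uniformly smooth. On the first $n^4$ coordinates, $\|a\|_4\le\|a\|\le\sqrt2\|a\|_4$. Since $D(\ell^4_{n^4})=n$, we have $D(E_n)\ge n/\sqrt2$.

To estimate $L(E_n)$, let $h_v(w)=0$, $s=h_v(w-e)$ and $b=w-e-sv$. As in (7), $2\|w\|^2\le\|b\|^2+\|w+e\|^2$. The smoothness inequality for $\ell^4$ in [23], together with the parallelogram law for $\|\cdot\|_2$, gives

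$$\|w+e\|^2+\|w-e\|^2\le2\|w\|^2+6\|e\|^2.$$

Hence $\|b+sv\|^2-\|b\|^2\le6\|e\|^2$.

On the other hand, $\langle v,jb\rangle=0$, and the function $\|\cdot\|^2-n^{-2}\|\cdot\|_2^2$ is convex. Therefore

$$\|b+sv\|^2-\|b\|^2\ge\frac{s^2\|v\|_2^2}{n^2}\ge\frac{s^2\|v\|^2}{2n^2}.$$

It follows that $|s|\,\|v\|\le\sqrt{12}\,n\|e\|$. By (P1), $L(E_n)\le\sqrt{12}\,n$. Together with Theorem 3.4, this gives

$$\frac1{5D(E_n)}\le\sigma(E_n)\le\frac2{D(E_n)},\qquad D(E_n)\to\infty.$$

So the bound in Theorem 3.4(2) has the correct order, and "isomorphic" cannot be replaced there by "isometric".

## 5. Conclusions

The projection in (3) extends to accretive operators in two forms. Its local form gives strong convergence in uniformly convex spaces with a uniformly Gâteaux differentiable norm. With $\rho_k=0$ and standard parameters, the errors need only tend to zero. Its global form tolerates relative errors up to the threshold $\sigma(E)$. Among smooth, strictly convex spaces, this threshold can be positive only for spaces isomorphic to a Hilbert space. That condition is not sufficient, since $\sigma(\ell^p_3)=0$ for $p\ne2$.

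The negative results concern steps that use one resolvent evaluation and are Fejér monotone for every operator consistent with it. They do not exclude convergent methods that use memory or give up Fejér monotonicity. We have also left open the endpoint $\sigma=\sigma(E)$ in Theorem 3.3.

## References

[1] R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, 14 (1976), 877–898.

[2] O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, 29 (1991), 403–419.

[3] Y. Yao, M. A. Noor, On convergence criteria of generalized proximal point algorithms, *J. Comput. Appl. Math.*, 217 (2008), 46–55.

[4] Q. N. Zhang, Y. S. Song, Halpern type proximal point algorithm of accretive operators, *Nonlinear Anal.*, 75 (2012), 1859–1868.

[5] K. Aoyama, M. Toyoda, Approximation of zeros of accretive operators in a Banach space, *Israel J. Math.*, 220 (2017), 803–816.

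[6] O. A. Boikanyo, G. Moroşanu, Inexact Halpern-type proximal point algorithm, *J. Global Optim.*, 51 (2011), 11–26.

[7] O. A. Boikanyo, G. Moroşanu, A proximal point algorithm converging strongly for general errors, *Optim. Lett.*, 4 (2010), 635–641.

[8] B. K. Le, B. S. Mordukhovich, M. A. Théra, Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions, arXiv:2606.01536 (2026).

[9] M. V. Solodov, B. F. Svaiter, A hybrid projection-proximal point algorithm, *J. Convex Anal.*, 6 (1999), 59–70.

[10] L. Liu, Q. B. Zhang, Strong convergence of the hybrid Halpern type proximal point algorithm, *Appl. Comput. Math.*, 9 (2020), 187–194.

[11] Q. B. Zhang, A modified proximal point algorithm with errors for approximating solution of the general variational inclusion, *Oper. Res. Lett.*, 40 (2012), 564–567.

[12] A. N. Iusem, R. Gárciga Otero, Inexact versions of proximal point and augmented Lagrangian algorithms in Banach spaces, *Numer. Funct. Anal. Optim.*, 22 (2001), 609–640.

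[13] Y. Liu, Weak convergence of a hybrid type method with errors for a maximal monotone mapping in Banach spaces, *J. Inequal. Appl.*, 2015 (2015), 260.

[14] R. Holmes, B. Kripke, Smoothness of approximation, *Michigan Math. J.*, 15 (1968), 225–248.

[15] P. A. Borodin, Yu. Yu. Druzhinin, K. V. Chesnokova, Finite-dimensional subspaces of $L_p$ with Lipschitz metric projection, *Math. Notes*, 102 (2017), 465–474.

[16] B. O. Björnestål, Local Lipschitz continuity of the metric projection operator, *Banach Center Publ.*, 4 (1979), 43–53.

[17] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, *J. Math. Anal. Appl.*, 75 (1980), 287–292.

[18] W. Takahashi, Y. Ueda, On Reich's strong convergence theorems for resolvents of accretive operators, *J. Math. Anal. Appl.*, 104 (1984), 546–553.

[19] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.*, 75 (2012), 742–750.

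[20] R. C. James, Inner products in normed linear spaces, *Bull. Amer. Math. Soc.*, 53 (1947), 559–566.

[21] L. V. Kovalev, Quasiconformal geometry of monotone mappings, *J. London Math. Soc.*, 75 (2007), 391–408.

[22] J. Lindenstrauss, L. Tzafriri, *Classical Banach Spaces II*, Springer, Berlin, 1979.

[23] K. Ball, E. A. Carlen, E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.*, 115 (1994), 463–482.
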